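\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\elts}{\{1,\dots,N\}}
\newcommand{\Uinf}{U^\alpha_\infty}
\newcommand{\UM}{U_M}
\newcommand{\Oopen}{\mathring\Omega}
\newcommand{\bx}{\bar{x}}
\newcommand{\Reach}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{hyp}{Hypothesis}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Exact controllability and bounds on the reachable set\\ for collective dynamics with time-varying weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study an opinion model with a positive interaction function $a$, in which a control bounded by $\alpha$ sets the growth rates of the agents' weights of influence. Pouradier Duteil and Piccoli proved approximate controllability for large $\alpha$, and asked which targets can be reached with a given $\alpha$. When the total mass is conserved, we show that for every bound, time horizon and dimension, the set of exactly reachable targets lies between two explicit polytopes. They coincide when $a$ is constant. In general they determine the least bound needed for consensus at a target up to the ratio of the extreme values of $a$. For general $a$ we also compute the leading term of this least bound as the target approaches the relative interior of a facet of the initial convex hull, with and without mass conservation. The two-sided inclusion extends to the mean-field equation with compactly supported data.
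\end{abstract}

\section*{Introduction}

Models of social dynamics explain how pairwise interactions lead a group to a global pattern such as consensus. For opinions, the standard examples are those of DeGroot \cite{DG74} and of Hegselmann and Krause \cite{HK02}. McQuade, Piccoli and Pouradier Duteil \cite{MPP19} gave each agent a \emph{weight of influence} that changes with time. Large-population limits of such systems were obtained in \cite{AP20,BCJ25,P21}.

Pouradier Duteil and Piccoli \cite{PP20} proposed to steer the group through the weights alone. Their main result \cite[Theorem 2.1]{PP20} concerns controls that conserve the total mass. It states that the barycenter can be brought within $\eps$ of any interior point of the initial convex hull, provided that the control bound $\alpha$ is large enough. The bound used in the proof is proportional to the number $N$ of agents and tends to infinity as $\eps\to0$. A second theorem \cite[Theorem 3.1]{PP20} treats varying total mass, with a bound of order $1/\eps$. The description of the targets reachable with a \emph{given} bound is left there as an open problem.

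The closest later work known to us is that of Nugent, Gomes and Wolfram \cite{NGW24}. They consider scalar opinions and control each edge of a network separately. They obtain exact consensus at an interior target for sufficiently strong controls, and give initial data for which a given strength is insufficient. Their strategy lets different agents listen to different neighbors, which cannot be done with one weight per agent. Bounds on the consensus value of a scalar discrete-time model with uncertain gains are given in \cite{NBM25}. We know of no earlier result on the reachable set of the system of \cite{PP20}.

We work under the assumptions of \cite{PP20}: the interaction function $a$ is positive away from zero and the weights are moved only by the control. Our main result, Theorem \ref{th:main}, concerns mass-conserving controls with $|u_i|\le\alpha$. It states that the set $\Reach^\alpha_T$ of barycenters reachable at time $T\in(0,\infty]$ satisfies
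$$
K^{\alpha,a_+}_T\subseteq\Reach^\alpha_T\subseteq K^{\alpha,a_-}_T .
$$
Here $a_-\le a\le a_+$ on $[0,D]$, $D$ is the initial diameter, and the $K^{\alpha,b}_T$ are explicit polytopes. This solves the open problem for constant $a$, in every dimension. In general, it gives the least bound needed for consensus at a target up to the factor $a_+/a_-$. It also turns approximate into exact controllability. An interior target at distance $\eta$ from the boundary of the hull is reached exactly at time $T$ as soon as
$$
\alpha\ge\Big(a_++\frac1T\Big)\frac D\eta\ln\frac1{m_*},
$$
where $m_*$ is the smallest initial share of the mass. For equal weights, the dependence on $N$ is thus logarithmic.

We then remove the factor $a_+/a_-$ in two situations. On the line, if $s\mapsto sa(s)$ is nondecreasing, two explicit controls give the endpoints of the reachable interval. In any dimension and for any $a$, the least bound is asymptotic to $c(z)/\eta$ when the target tends to a point $z$ in the relative interior of a facet, and we compute $c(z)$ (Theorem \ref{th:facet}).

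Next we allow the total mass to vary, and prove exact controllability and the corresponding asymptotic formula (Theorem \ref{th:var}). Near such a point $z$, conserving the mass costs nothing to leading order if and only if the agents on the facet hold at least half of the mass. Finally, we extend the main result to the mean-field equation with compactly supported data (Theorem \ref{th:mf}). The last section contains examples, in one of which the reachable set is not convex.

Several of our tools are classical. The polytopes are weighted-mean regions in the sense of Dyckerhoff and Mosler \cite{DM11,DM12}, and their description by orderings is the greedy algorithm of Edmonds \cite{E70}. The control is built by the extremal aiming method of Krasovskii and Subbotin \cite{KS88}. The new ingredients are the function \eqref{eq:g} that defines the polytopes and the identity \eqref{eq:key}, in which every pairwise interaction appears with a definite sign.

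\section{Control problems}

We consider $N$ agents with positions $x_i\in\R^d$ and weights $m_i$, and we scale the weights so that the initial total mass is $1$. Writing $\phi(z)=a(\|z\|)z$, the system of \cite[Problem 3]{PP20} is
\begin{equation}\label{eq:syst}
\begin{cases}
\displaystyle \dot x_i=\sum_{j=1}^N m_j\,\phi(x_j-x_i),\\
\dot m_i=m_iu_i,\\
x_i(0)=x_i^0,\quad m_i(0)=m_i^0 .
\end{cases}
\end{equation}
The following hypotheses are in force throughout.

\begin{hyp}\label{hyp:a}
The function $a:\R^+\to\R^+$ is continuous, $a(s)>0$ for $s>0$, and $\phi$ is locally Lipschitz.
\end{hyp}

\begin{hyp}
The initial weights satisfy $m_*:=\min_i m_i^0>0$ and $\sum_i m_i^0=1$.
\end{hyp}

For $\alpha>0$, let $\Uinf$ be the set of measurable controls with $|u_i|\le\alpha$ for all $i$. Let $\UM$ be the set of controls along which $\sum_i m_iu_i=0$. The barycenter is $\bx=\sum_i m_ix_i/\sum_i m_i$. Since $\phi$ is odd, $\bx$ is constant on any interval where $u=0$.

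We denote by $\Omega(x)$ the convex hull of the positions. We set $\Omega_0=\Omega(x^0)$, and write $\Oopen_0$ for its interior and $D$ for its diameter. We fix constants $a_\pm$, and define $\delta$, by
$$
0\le a_-\le a(s)\le a_+\quad\text{for } s\in[0,D],\qquad \delta=\max_{s\in[0,D]}sa(s).
$$
We abbreviate $a_{ij}=a(\|x_i-x_j\|)$. For $S\subseteq\elts$ we put $m_S=\sum_{i\in S}m_i$, and $m\{y>r\}$ stands for $m_S$ with $S=\{i:y_i>r\}$. The Hausdorff distance is denoted by $d_H$.

We often use the following fact. At almost every time, the derivative of the maximum of finitely many locally Lipschitz functions equals the derivative of any of them that attains the maximum. For instance, an agent that maximizes $\langle\xi,x_i\rangle$ has $\langle\xi,\dot x_i\rangle\le0$. Hence $\Omega(x(t))$ is nonincreasing for every bounded control, as observed in \cite{MPP19} for constant mass, and solutions are global.

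\begin{prop}\label{prop:cons}
There is a function $\omega$ with $\lim_{t\to\infty}\omega(t)=0$, depending only on $a$ and on an upper bound for $D$, such that $\Omega(x(t))$ has diameter at most $\omega(t)$ for all $\alpha$ and all $u\in\Uinf\cap\UM$. In particular, all agents converge to a common point $\bx(\infty)$, and $\|\bx(t)-\bx(\infty)\|\le\omega(t)$.
\end{prop}

\begin{proof}
Suppose that the diameter $\|x_i-x_k\|$ is at least $r>0$. Let $e$ be the unit vector along $x_i-x_k$ and let $y_j=\langle e,x_j\rangle$, so that $y_k\le y_j\le y_i$. For each $j$, one of $y_i-y_j$ and $y_j-y_k$ is at least $r/2$. Therefore
$$
\langle e,\dot x_i-\dot x_k\rangle=-\sum_j m_j\big[a_{ij}(y_i-y_j)+a_{kj}(y_j-y_k)\big]\le-\frac r2\min_{[r/2,D]}a<0 .
$$
The diameter thus falls below $r$ within a time that depends only on $r$, $a$ and the bound on $D$.
\end{proof}

\begin{definition}
For $T\in(0,\infty]$, the reachable set and the least control bound are
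$$
\Reach^\alpha_T=\{\bx(T)\;|\;u\in\Uinf\cap\UM\},\qquad \alpha_T(x^*)=\inf\{\alpha>0\;|\;x^*\in\Reach^\alpha_T\}.
$$
\end{definition}

If $\bx(T)=x^*$ and the control is switched off at time $T$, then all agents converge to $x^*$. Thus $\Reach^\alpha_T$ is nondecreasing in $T$ as well as in $\alpha$, and $\Reach^\alpha_\infty$ is the set of achievable consensus points.

\begin{problem}\label{pr:reach}
Given $\alpha$ and $T$, determine $\Reach^\alpha_T$. Given a target $x^*$, determine $\alpha_T(x^*)$.
\end{problem}

\begin{problem}\label{pr:var}
Without the mass constraint, determine
$$
\tilde\alpha(x^*)=\inf\{\alpha>0\;|\;\lim_{t\to\infty}\bx(t)=x^*\text{ for some }u\in\Uinf\}.
$$
\end{problem}

\begin{prop}\label{prop:compact}
For $T\in(0,\infty]$, the set $\Reach^\alpha_T$ is compact and connected. For finite $T$, we have $d_H(\Reach^\alpha_T,\Reach^\alpha_\infty)\le\omega(T)$.
\end{prop}

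\begin{proof}
The weights generated by $\Uinf\cap\UM$ are exactly the continuous paths in the probability simplex that start at $m^0$ and satisfy $|m_i(t)-m_i(s)|\le\alpha\int_s^tm_i$ for $s\le t$. These paths form a convex set, which is compact for locally uniform convergence by the Arzel\`a--Ascoli theorem. For finite $T$, the map $m\mapsto\bx(T)$ is continuous by Gronwall's lemma. By Proposition \ref{prop:cons} it lies uniformly within $\omega(T)$ of $m\mapsto\bx(\infty)$, which is therefore continuous too.
\end{proof}

\section{Control with mass conservation}

In this section $u\in\Uinf\cap\UM$. We first construct the two polytopes and prove the main theorem. We then study targets close to the boundary of $\Omega_0$.

\subsection{The reachable set}

Whatever mass a group $S$ gains is lost by its complement. Hence
\begin{equation}\label{eq:speed}
|\dot m_S|\le\alpha\,\nu(m_S),\qquad\text{where } \nu(s):=\min(s,1-s).
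\end{equation}
Let $(\Phi_\tau)_{\tau\in\R}$ be the flow of $\dot s=\nu(s)$ on $[0,1]$. For $\tau\ge0$,
$$
\Phi_\tau(s)=
\begin{cases}
e^\tau s & \text{if } 0\le s\le e^{-\tau}/2,\\
1-e^{-\tau}/(4s) & \text{if } e^{-\tau}/2\le s\le 1/2,\\
1-e^{-\tau}(1-s) & \text{if } 1/2\le s\le1,
\end{cases}
\qquad\text{and}\qquad \Phi_{-\tau}(s)=1-\Phi_\tau(1-s).
$$
(The function $1-\Phi_\tau$ is known in differential privacy as the trade-off function of two Laplace distributions, see \cite{DRS22}.) The formula shows that on $\R^+\times[0,1]$ the function $\Phi$ is $C^1$, is strictly increasing and concave in $s$, and satisfies $\nu(s)\partial_s\Phi_\tau=\nu(\Phi_\tau)=\partial_\tau\Phi_\tau$. By \eqref{eq:speed} and scalar comparison,
\begin{equation}\label{eq:comp}
\Phi_{-\alpha t}(m_S^0)\le m_S(t)\le\Phi_{\alpha t}(m_S^0).
\end{equation}

A single control attains the upper bound along a whole chain of groups. Let $(B_1,\dots,B_p)$ be an ordered partition of $\elts$, and put $P_0=0$ and $P_k=m_{B_1\cup\dots\cup B_k}$. The \emph{median feedback} of this partition is
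\begin{equation}\label{eq:median}
u_i=\alpha\,\frac{\nu(P_k)-\nu(P_{k-1})}{P_k-P_{k-1}}\qquad\text{for } i\in B_k .
\end{equation}
It equals $\alpha$ before the weighted median and $-\alpha$ after it. It belongs to $\Uinf\cap\UM$ because $\nu$ is $1$-Lipschitz and $\nu(0)=\nu(1)=0$. It gives $\dot P_k=\alpha\nu(P_k)$, that is, $P_k(t)=\Phi_{\alpha t}(P_k(0))$ for all $k$. We view an ordering of the agents as an ordered partition into singletons.

For $b\ge0$ and $T\in[0,\infty]$ we define
\begin{equation}\label{eq:g}
g^{\alpha,b}_T(s)=s+\alpha\int_0^Te^{-bt}\,\nu(\Phi_{\alpha t}(s))\,dt,\qquad s\in[0,1].
\end{equation}
We also set, for $s\in[0,1)$,
\begin{equation}\label{eq:Psi}
\Psi(s)=\int_0^\infty\Phi_{-\tau}(s)\,d\tau=\int_0^s\frac{r}{\nu(r)}\,dr=
\begin{cases}
s&\text{if } s\le1/2,\\
1-s-\ln(2(1-s))&\text{if } s\ge1/2 .
\end{cases}
\end{equation}
We call \emph{distortion} a nondecreasing concave function $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$.

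\begin{prop}\label{prop:g}
Each $g=g^{\alpha,b}_T$ is a distortion. The map $(T,s)\mapsto g^{\alpha,b}_T(s)$ is $C^1$ on $[0,\infty)\times[0,1]$, where it satisfies
\begin{equation}\label{eq:pde}
\alpha\,\nu(s)\,\partial_sg-\partial_Tg=b\,(g-s).
\end{equation}
Moreover, for $T\in(0,\infty]$ and $s\in(0,1]$, with the convention $1/\infty=0$,
\begin{equation}\label{eq:gest}
1-g^{\alpha,b}_T(s)\le\frac{b+1/T}{\alpha}\,\ln\frac1s .
\end{equation}
\end{prop}

\begin{proof}
The statements for $T=\infty$ follow by pointwise convergence, so let $T$ be finite. An integration by parts gives
\begin{equation}\label{eq:mix}
g(s)=e^{-bT}\Phi_{\alpha T}(s)+\int_0^Tbe^{-bt}\Phi_{\alpha t}(s)\,dt .
\end{equation}
Thus $g$ is $C^1$ and is an average of distortions. Differentiating \eqref{eq:mix} in $s$ and using \eqref{eq:g}, we find
$$
\alpha\nu(s)\partial_sg=\alpha e^{-bT}\nu(\Phi_{\alpha T})+b\alpha\int_0^Te^{-bt}\nu(\Phi_{\alpha t})\,dt=\partial_Tg+b(g-s).
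$$
Finally, $f(t)=1-\Phi_{\alpha t}(s)$ is nonincreasing and has integral $\Psi(1-s)/\alpha$ over $\R^+$. By \eqref{eq:mix},
$$
1-g(s)\le f(T)+b\int_0^Tf\le\Big(b+\frac1T\Big)\frac{\Psi(1-s)}\alpha .
$$
Since $\nu(r)\ge r(1-r)$, we have $\Psi(1-s)\le\ln(1/s)$.
\end{proof}

\begin{definition}
Let $g$ be a distortion and let $(x,m)$ be a configuration of total mass $1$. For an ordering (permutation) $\sigma$ of $\elts$, set
$$
P^\sigma_k=\sum_{l=1}^k m_{\sigma(l)},\qquad q^\sigma_{\sigma(k)}=g(P_k^\sigma)-g(P^\sigma_{k-1}),\qquad z^\sigma=\sum_{i=1}^Nq_i^\sigma x_i .
$$
Let $K(g;x,m)$ be the convex hull of the points $z^\sigma$, and let $K^{\alpha,b}_T=K(g^{\alpha,b}_T;x^0,m^0)$. We say that $\sigma$ is \emph{sorted for} $\xi\in\R^d$ if $k\mapsto\langle\xi,x_{\sigma(k)}\rangle$ is nonincreasing.
\end{definition}

The next facts are standard \cite{DM11,E70}. We include the short proof.

\begin{prop}\label{prop:poly}
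Let $K=K(g;x,m)$, $\xi\in\R^d$ and $y_i=\langle\xi,x_i\rangle$.
\begin{enumerate}
\item[(i)] The maximum of $\langle\xi,\cdot\rangle$ on $K$ is attained at $z^\sigma$ whenever $\sigma$ is sorted for $\xi$. For any $r_0\le\min_iy_i$, it equals
\begin{equation}\label{eq:H}
H(\xi)=r_0+\int_{r_0}^\infty g(m\{y>r\})\,dr .
\end{equation}
\item[(ii)] If $q$ is a probability vector with $q_S\le g(m_S)$ for all $S$, then $\sum_iq_ix_i\in K$.
\item[(iii)] Every maximizer of $\langle\xi,\cdot\rangle$ on $K$ is a convex combination of points $z^\sigma$ with $\sigma$ sorted for $\xi$.
\end{enumerate}
\end{prop}

\begin{proof}
Fix $\sigma$ and $S$. For $i\in S$, let $s_i$ be the mass of the members of $S$ that precede $i$ in $\sigma$. Concavity gives $q_i^\sigma\le g(s_i+m_i)-g(s_i)$. Summing over $S$ yields $q^\sigma_S\le g(m_S)$, with equality if $S$ is an initial segment of $\sigma$. Every probability vector $q$ satisfies $\sum_iq_iy_i=r_0+\int_{r_0}^\infty q\{y>r\}\,dr$. This proves (i). It also shows that the point in (ii) satisfies $\langle\xi,\cdot\rangle\le H(\xi)$ for all $\xi$, and so lies in $K$.

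For (iii) it suffices to treat a maximizing vertex $v$ of $K$. Choose $\zeta$ such that $v$ is the only maximizer of $\langle\zeta,\cdot\rangle$. For $\eps>0$, $v$ is then the only maximizer of $\langle\xi+\eps\zeta,\cdot\rangle$, so $v=z^\sigma$ for any $\sigma$ sorted for $\xi+\eps\zeta$. If $\eps$ is small, such a $\sigma$ is also sorted for $\xi$.
\end{proof}

We now follow these polytopes along a trajectory. Fix $T<\infty$ and $b\ge0$, and let
$$
K(t)=K\big(g^{\alpha,b}_{T-t};x(t),m(t)\big),\qquad 0\le t\le T,
$$
with generating points $z^\sigma(t)$. These points are Lipschitz in $t$. Note that $K(0)=K^{\alpha,b}_T$, and that $K(T)=\{\bx(T)\}$ because $g^{\alpha,b}_0(s)=s$.

\begin{prop}\label{prop:key}
Let $t<T$ be a time at which $m$ has a right derivative, and let $\sigma$ be sorted for $\xi$ at that time. Write $g=g^{\alpha,b}_{T-t}$ and $y_i=\langle\xi,x_i\rangle$. Then there are numbers $E_{ij}\ge0$ such that the right derivative of $z^\sigma$ satisfies
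\begin{equation}\label{eq:key}
\langle\xi,\dot z^\sigma\rangle=\sum_{k=1}^{N-1}g'(P^\sigma_k)\big(\dot P^\sigma_k-\alpha\nu(P^\sigma_k)\big)\big(y_{\sigma(k)}-y_{\sigma(k+1)}\big)+\sum_{i<j}(b-a_{ij})E_{ij}.
\end{equation}
\end{prop}

\begin{proof}
Relabel the agents so that $\sigma$ is the identity, and drop it from the notation. The numbers $\beta_i=q_i/m_i$ are slopes of consecutive chords of $g$, so they are nonincreasing in $i$. So are the $y_i$. Hence
$$
E_{ij}:=m_im_j(\beta_i-\beta_j)(y_i-y_j)\ge0 .
$$
Summation by parts gives $\langle\xi,z\rangle=y_N+\sum_{k<N}g(P_k)(y_k-y_{k+1})$ at all times. We differentiate and replace $\partial_Tg$ using \eqref{eq:pde}:
$$
\langle\xi,\dot z\rangle=\sum_{k<N}\Big[g'(P_k)\big(\dot P_k-\alpha\nu(P_k)\big)+b\big(g(P_k)-P_k\big)\Big](y_k-y_{k+1})+\sum_iq_i\dot y_i .
$$
Since $\sum_im_i=\sum_im_i\beta_i=1$,
$$
\sum_{k<N}\big(g(P_k)-P_k\big)(y_k-y_{k+1})=\sum_im_i(\beta_i-1)y_i=\sum_{i<j}E_{ij}.
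$$
Since $a_{ij}=a_{ji}$,
$$
\sum_iq_i\dot y_i=\sum_{i,j}m_im_ja_{ij}\beta_i(y_j-y_i)=-\sum_{i<j}a_{ij}E_{ij}.
$$
Together these give \eqref{eq:key}.
\end{proof}

\begin{theorem}\label{th:main}
For all $\alpha>0$ and $T\in(0,\infty]$,
\begin{equation}\label{eq:main}
K^{\alpha,a_+}_T\subseteq\Reach^\alpha_T\subseteq K^{\alpha,a_-}_T .
\end{equation}
In particular, if $a\equiv b$ on $[0,D]$, then $\Reach^\alpha_T=K^{\alpha,b}_T$.
\end{theorem}

\begin{proof}
As $T\to\infty$, $g^{\alpha,b}_T$ converges pointwise to $g^{\alpha,b}_\infty$, so $K^{\alpha,b}_T\to K^{\alpha,b}_\infty$ in the Hausdorff distance. By Proposition \ref{prop:compact}, it is therefore enough to treat finite $T$.

\emph{Outer inclusion.} Take $b=a_-$, any $u\in\Uinf\cap\UM$ and any $\xi$. At each time, the maximum in $H_t:=\max_\sigma\langle\xi,z^\sigma(t)\rangle$ is attained by an ordering sorted for $\xi$. Hence \eqref{eq:key} gives its derivative at almost every time. The first sum is nonpositive by \eqref{eq:speed}, and the second is nonpositive because $a_{ij}\ge a_-$. Thus $\langle\xi,\bx(T)\rangle=H_T\le H_0$. As $\xi$ is arbitrary, $\bx(T)\in K^{\alpha,a_-}_T$.

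\emph{Inner inclusion.} Take $b=a_+$ and $x^*\in K^{\alpha,a_+}_T$. Fix an integer $n\geq1$, and let $\Delta=T/n$ and $t_l=l\Delta$. We define the control step by step. At time $t_l$, let $z_l$ be the point of $K(t_l)$ nearest to $x^*$ and let $\xi=x^*-z_l$. Choose an ordering $\pi$ sorted for $\xi$, and apply the median feedback of $\pi$ on $[t_l,t_{l+1})$.

The point $z_l$ maximizes $\langle\xi,\cdot\rangle$ on $K(t_l)$. By Proposition \ref{prop:poly}(iii), it is a convex combination $\sum_\sigma\theta_\sigma z^\sigma(t_l)$ over orderings sorted for $\xi$ at time $t_l$. Let $\sigma$ be one of them. If $y_{\sigma(k)}>y_{\sigma(k+1)}$, then the first $k$ agents of $\sigma$ and of $\pi$ form the same set, so $\dot P^\sigma_k=\alpha\nu(P^\sigma_k)$. Every term of the first sum in \eqref{eq:key} therefore vanishes at $t_l$. The second sum is nonnegative because $a_{ij}\le a_+$. Hence the curve $z(t)=\sum_\sigma\theta_\sigma z^\sigma(t)$, which stays in $K(t)$, satisfies
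\begin{equation}\label{eq:aim}
\langle\xi,\dot z(t_l)\rangle\ge0 .
\end{equation}

Under the feedback of $\pi$ we have $\dot m_{\pi(k)}=\alpha(\nu(P^\pi_k)-\nu(P^\pi_{k-1}))$. By Proposition \ref{prop:g}, $\dot z^\sigma$ is then a continuous function of $(t,x,m)$ on the compact product of $[0,T]$, $\Omega_0^N$ and the closed probability simplex. There are finitely many pairs $(\sigma,\pi)$, and all trajectories share a Lipschitz constant. So there are a constant $C$ independent of $n$ and $l$, and a sequence $\eps_n\to0$ independent of $l$, such that
$$
\|z(t_{l+1})-z_l\|\le C\Delta,\qquad \|z(t_{l+1})-z_l-\Delta\dot z(t_l)\|\le\eps_n\Delta .
$$
Using \eqref{eq:aim} and $\|\xi\|\le D$, we obtain
$$
\dist(x^*,K(t_{l+1}))^2\le\big\|\xi-(z(t_{l+1})-z_l)\big\|^2\le\dist(x^*,K(t_l))^2+2D\eps_n\Delta+C^2\Delta^2 .
$$
We sum over $l$, recalling that $x^*\in K(0)$ and $K(T)=\{\bx(T)\}$:
$$
\|x^*-\bx(T)\|^2\le2DT\eps_n+C^2T^2/n .
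$$
The right-hand side tends to $0$, and the bound $\alpha$ does not depend on $n$. Since $\Reach^\alpha_T$ is closed, it contains $x^*$.
\end{proof}

For $b>0$, a change of variable in \eqref{eq:g} gives $K^{\alpha,b}_\infty=K^{\alpha/b,1}_\infty$. We set
$$
\Gamma(x^*)=\inf\{\gamma>0\;|\;x^*\in K^{\gamma,1}_\infty\}.
$$
This number depends only on the target and the initial configuration, and not on $a$.

\begin{cor}\label{cor:exact}
Suppose that $B(x^*,\eta)\subseteq\Omega_0$ with $\eta>0$, and let $T\in(0,\infty]$. If
\begin{equation}\label{eq:suff}
\alpha\ge\Big(a_++\frac1T\Big)\frac D\eta\ln\frac1{m_*},
\end{equation}
then some $u\in\Uinf\cap\UM$ achieves $\bx(T)=x^*$ and $\lim_{t\to\infty}x_i(t)=x^*$ for all $i$. Furthermore,
$$
a_-\,\Gamma(x^*)\le\alpha_\infty(x^*)\le a_+\,\Gamma(x^*).
$$
\end{cor}

\begin{proof}
Let $g=g^{\alpha,a_+}_T$, $\|\xi\|=1$ and $y_i=\langle\xi,x_i^0\rangle$. We have $m^0\{y>r\}\ge m_*$ for $r<\max_iy_i$. By \eqref{eq:H}, \eqref{eq:gest} and \eqref{eq:suff},
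$$
H(\xi)\ge\max_iy_i-(1-g(m_*))D\ge\max_iy_i-\eta\ge\langle\xi,x^*\rangle .
$$
Thus $x^*\in K^{\alpha,a_+}_T\subseteq\Reach^\alpha_T$. In particular $\Gamma(x^*)$ is finite, and the last statement follows from \eqref{eq:main} with $T=\infty$.
\end{proof}

\begin{remark}
Controls in $\Uinf$ satisfy $\sum_i|u_i|\le N\alpha$. Exact controllability therefore also holds under the constraint $\sum_i|u_i|\le A$ of \cite{PP20}, for $A$ large enough. We make no claim of sharpness for that constraint.
\end{remark}

On the line, a comparison argument of Kamke type solves Problem \ref{pr:reach} for a class of nonconstant interaction functions.

\begin{prop}\label{prop:line}
Let $d=1$ and let $s\mapsto sa(s)$ be nondecreasing on $[0,D]$. Label the agents so that $x_1^0\ge\dots\ge x_N^0$. Let $(x^+,m^+)$ and $(x^-,m^-)$ be the solutions given by the median feedbacks of $(1,\dots,N)$ and $(N,\dots,1)$. Then $\Reach^\alpha_T=[\bx^-(T),\bx^+(T)]$ for all $T\in(0,\infty]$.
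\end{prop}

\begin{proof}
All agents follow the same locally Lipschitz vector field, so their order is preserved. Let $(x,m)$ be any solution with $u\in\Uinf\cap\UM$. By \eqref{eq:comp} and summation by parts, $\sum_jm_jf_j\le\sum_jm_j^+f_j$ for every nonincreasing sequence $(f_j)$. If $i$ maximizes $x_i-x_i^+$, then $x_j-x_i\le x_j^+-x_i^+$ for all $j$. Since $\phi$ is nondecreasing on $[-D,D]$,
$$
\dot x_i\le\sum_jm_j\phi(x_j^+-x_i^+)\le\sum_jm_j^+\phi(x_j^+-x_i^+)=\dot x_i^+ .
$$
Hence $x_j\le x_j^+$ for all $j$ at all times, and $\bx\le\sum_jm_jx_j^+\le\bx^+$. Symmetrically, $\bx\ge\bx^-$. The result follows because $\Reach^\alpha_T$ is connected.
\end{proof}

\subsection{Targets close to the boundary}

We now assume that $\Oopen_0\ne\emptyset$. Let $F$ be a facet of $\Omega_0$, that is, a face of dimension $d-1$, and let $z$ be a point in the relative interior of $F$. Let $h$ be the affine function that equals, on $\Omega_0$, the distance to the hyperplane of $F$. For $x^*\in\Omega_0$ close to $z$, $h(x^*)$ is the distance from $x^*$ to $\partial\Omega_0$. Let $I=\{i\;|\;x_i^0\in F\}$, and let $J$ be its complement. We define
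$$
\Lambda(z)=\Big\{\lambda\in[0,1]^I\;\Big|\;\sum_{i\in I}\lambda_i=1,\ \sum_{i\in I}\lambda_ix_i^0=z\Big\},\qquad
w_j(\lambda)=h(x_j^0)\sum_{i\in I}\lambda_i\,a^0_{ij},
$$
where $a^0_{ij}=a(\|x_i^0-x_j^0\|)$. Note that $w_j=0$ for $j\in I$, and $0<w_j\le a_+D$ for $j\in J$. The number $w_j$ measures how strongly agent $j$ pulls the point $z$ of the facet inward. Finally, let
\begin{equation}\label{eq:c}
G(\lambda)=\int_0^\infty\Psi\big(m^0\{w(\lambda)>r\}\big)\,dr,\qquad c(z)=\min_{\lambda\in\Lambda(z)}G(\lambda).
\end{equation}
The integrand is at most $\Psi(m_J^0)$, so $G$ is continuous by dominated convergence. Since $z$ is in the relative interior of $F$, some element of $\Lambda(z)$ has only positive entries. By convexity such elements are dense in $\Lambda(z)$.

Let $L$ be the Lipschitz constant of $\phi$ on $\{\|\cdot\|\le D\}$. If the total mass is at most $\bar M$ on $[0,t]$, then $\|x_i(s)-x_i^0\|\le\bar M\delta s$ for $s\le t$. It follows that
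\begin{equation}\label{eq:height}
\Big|h(x_i(t))-\int_0^t\sum_jm_j(s)\,a_{ij}^0\,h(x_j^0)\,ds\Big|\le\bar M^2L\delta\,t^2\qquad\text{for } i\in I .
\end{equation}
We also need to write a target as a convex combination of slightly displaced agents.

\begin{prop}\label{prop:bary}
Let $\lambda\in\Lambda(z)$ have positive entries. Let $x_n^*\to z$ with $\eps_n:=h(x_n^*)>0$. Let $x^n\to x^0$ be configurations such that
$$
h(x_i^n)=O(\eps_n)\quad\text{for } i\in I,\qquad \frac1{\eps_n}\sum_{i\in I}\lambda_ih(x_i^n)\to\theta<1 .
$$
Then for large $n$ we have $x_n^*=\sum_iq_i^nx_i^n$ with $\sum_iq_i^n=1$, where $q_i^n\to\lambda_i$ for $i\in I$, and $q_j^n/\eps_n$ has a positive finite limit for $j\in J$.
\end{prop}

\begin{proof}
Choose a set $I_0\subseteq I$ of $d$ agents whose initial positions are affinely independent. We look for $q^n$ with $q_i^n=\lambda_i$ on $I\setminus I_0$ and with a common value $q_j^n=\rho_n$ on $J$. The conditions $\sum_iq_i^n(1,x_i^n)=(1,x_n^*)$ form a system of $d+1$ linear equations in the unknowns $(q_i^n)_{i\in I_0}$ and $\rho_n$. Its matrix converges to the matrix with columns $(1,x_i^0)$, $i\in I_0$, and $\sum_{j\in J}(1,x_j^0)$. This limit is invertible because $\sum_{j\in J}h(x_j^0)>0$. So the system is solvable for large $n$, with $q_i^n\to\lambda_i$ on $I_0$ and $\rho_n\to0$. Applying $h$ gives
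$$
\rho_n\sum_{j\in J}h(x_j^n)=\eps_n-\sum_{i\in I}q_i^nh(x_i^n)=\eps_n(1-\theta+o(1)),
$$
which proves the last claim.
\end{proof}

\begin{theorem}\label{th:facet}
Suppose that $\Oopen_0\neq\emptyset$, and let $z$ lie in the relative interior of a facet of $\Omega_0$. For every $T\in(0,\infty]$,
$$
\lim_{x^*\to z,\ x^*\in\Oopen_0}\dist(x^*,\partial\Omega_0)\,\alpha_T(x^*)=c(z).
$$
\end{theorem}

\begin{proof}
In both parts we consider a sequence $x_n^*\to z$ in $\Oopen_0$ and a number $\gamma>0$. We put $\eps_n=h(x_n^*)$ and $\alpha_n=\gamma/\eps_n$, so that $\alpha_n\to\infty$.

\emph{Lower bound.} We assume that $x_n^*\in\Reach^{\alpha_n}_T$ for all $n$, and show that $\gamma\ge c(z)$. Let $(x^n,m^n)$ be the corresponding solutions. Fix $\ell>0$ and let $t_n=\ell/\alpha_n$, which is less than $T$ for large $n$. The hull is nonincreasing, so $x_n^*=\sum_i\lambda_i^nx_i^n(t_n)$ for some probability vector $\lambda^n$. Along a subsequence $\lambda^n\to\lambda$, and $\sum_i\lambda_ix_i^0=z$. Applying $h$ shows that $\lambda$ vanishes on $J$, so $\lambda\in\Lambda(z)$. As $h\ge0$ on $\Omega_0$, \eqref{eq:height} gives
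\begin{equation}\label{eq:lower}
\gamma=\alpha_nh(x_n^*)\ge\alpha_n\sum_{i\in I}\lambda_i^nh(x_i^n(t_n))=\alpha_n\int_0^{t_n}\sum_jm_j^n(s)w_j(\lambda)\,ds+o(1).
\end{equation}
We write $\sum_jm_j^nw_j=\int_0^\infty m^n\{w>r\}\,dr$, use \eqref{eq:comp}, and let $n\to\infty$:
$$
\gamma\ge\int_0^\infty\!\!\int_0^\ell\Phi_{-\tau}\big(m^0\{w(\lambda)>r\}\big)\,d\tau\,dr\ge c(z)-a_+D\int_\ell^\infty\Phi_{-\tau}(m_J^0)\,d\tau .
$$
The last expression does not involve $\lambda$, and it tends to $c(z)$ as $\ell\to\infty$.

\emph{Upper bound.} We assume that $\gamma>c(z)$, and show that $x_n^*\in\Reach^{\alpha_n}_T$ for large $n$. Choose $\lambda\in\Lambda(z)$ with positive entries and $G(\lambda)<\gamma$. Partition the agents into the level sets of $w=w(\lambda)$, in increasing order of $w$, so that the first block is $I$. Apply the median feedback of this partition, with bound $\alpha_n$, up to time $t_n=(\ln\alpha_n)/\alpha_n$. Then
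$$
m^n(t)\{w>r\}=\Phi_{-\alpha_nt}\big(m^0\{w>r\}\big)\qquad\text{for all } r\ge0,\ t\le t_n .
$$
Since $\alpha_nt_n\to\infty$ and $\alpha_nt_n^2\to0$, \eqref{eq:height} yields
$$
h(x_i^n(t_n))=O(1/\alpha_n)\quad\text{for } i\in I,\qquad \alpha_n\sum_{i\in I}\lambda_ih(x_i^n(t_n))\to G(\lambda).
$$
Proposition \ref{prop:bary} applies with $\theta=G(\lambda)/\gamma$, and gives $x_n^*=\sum_iq_i^nx_i^n(t_n)$.

We compare $q^n$ with the weights at time $t_n$. For $i\in I$ we have $m_i^0\le m_i^n(t_n)\le1$. For $j\in J$,
$$
m_j^0/\alpha_n\le m_j^n(t_n)\le\Phi_{-\ln\alpha_n}(m_J^0)=O(1/\alpha_n).
$$
Hence there is $C>1$ such that $1/C\le q_i^n/m_i^n(t_n)\le C$ for all $i$ and all large $n$. Applying this to a set $S$ and to its complement, we get
$$
q_S^n\le f\big(m_S^n(t_n)\big),\qquad f(s):=\min\Big(Cs,\ 1-\frac{1-s}C\Big).
$$
The graph of $f$ is the broken line through $(0,0)$, $(\frac1{C+1},\frac C{C+1})$ and $(1,1)$. Let $g_n=g^{\alpha_n,a_+}_{T-t_n}$. By \eqref{eq:gest}, $g_n(\frac1{C+1})\to1$, so $g_n\ge f$ for large $n$ by concavity. Proposition \ref{prop:poly}(ii) now gives $x_n^*\in K(g_n;x^n(t_n),m^n(t_n))$. By Theorem \ref{th:main}, applied from time $t_n$, the control can be continued so that $\bx(T)=x_n^*$.
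\end{proof}

\section{Control with mass variation}

We turn to Problem \ref{pr:var}, where the only constraint is $u\in\Uinf$. It was noticed in \cite{PP20} that lowering all the weights nearly freezes the positions. We combine this idea with Corollary \ref{cor:exact}, and show that the resulting strategy is asymptotically optimal near a facet. We denote by $\hat x$ the solution of \eqref{eq:syst} with $u=0$.

\begin{theorem}\label{th:var}
Suppose that $\Oopen_0\neq\emptyset$.
\begin{enumerate}
\item[(i)] Let $x^*$ be an interior point of $\Omega(\hat x(1/\alpha))$. Then some $u\in\Uinf$ achieves $\bx(t)=x^*$ for all large $t$ and $\lim_{t\to\infty}x_i(t)=x^*$ for all $i$. This applies whenever $B(x^*,\eta)\subseteq\Omega_0$ and $\alpha>\delta/\eta$.
\item[(ii)] If $z$ lies in the relative interior of a facet of $\Omega_0$, then
$$
\lim_{x^*\to z,\ x^*\in\Oopen_0}\dist(x^*,\partial\Omega_0)\,\tilde\alpha(x^*)=\tilde c(z):=\min_{\lambda\in\Lambda(z)}\sum_jm_j^0w_j(\lambda).
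$$
\item[(iii)] For such $z$, we have $\tilde c(z)=c(z)$ if $m_I^0\ge1/2$, and $\tilde c(z)<c(z)$ otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $u_i=-\alpha$ for all $i$ up to a time $t_1$. Then
$$
m(t_1)=e^{-\alpha t_1}m^0,\qquad x(t_1)=\hat x\big((1-e^{-\alpha t_1})/\alpha\big).
$$
So $\Omega(x(t_1))$ contains $\Omega(\hat x(1/\alpha))$, and hence a ball $B(x^*,\eta')$ that does not depend on $t_1$. From $t_1$ on we conserve the mass. In terms of the weights $e^{\alpha t_1}m$, the system is \eqref{eq:syst} with interaction function $e^{-\alpha t_1}a$ and initial weights $m^0$. If $t_1$ and a finite $T$ are large enough, then
$$
\alpha\ge\Big(e^{-\alpha t_1}a_++\frac1T\Big)\frac D{\eta'}\ln\frac1{m_*},
$$
and Corollary \ref{cor:exact} provides the control. For the last sentence, note that $\|\hat x_i(1/\alpha)-x_i^0\|\le\delta/\alpha$. Comparing support functions, we see that $\Omega(\hat x(1/\alpha))$ contains $B(x^*,\eta-\delta/\alpha)$.

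(ii) Let $x_n^*$, $\gamma$ and $\alpha_n$ be as in the proof of Theorem \ref{th:facet}. Suppose first that for each $n$, a control bounded by $\alpha_n$ makes the barycenter converge to $x_n^*$. Then $x_n^*$ lies in the hull at all times. On $[0,\ell/\alpha_n]$ the total mass is at most $e^\ell$, so the derivation of \eqref{eq:lower} remains valid. Since $m_j^n(s)\ge m_j^0e^{-\alpha_ns}$, it gives $\gamma\ge(1-e^{-\ell})\tilde c(z)$ for every $\ell$. Thus $\gamma\ge\tilde c(z)$.

Conversely, let $\gamma>\tilde c(z)$. Choose $\lambda\in\Lambda(z)$ with positive entries and $\theta:=\gamma^{-1}\sum_jm_j^0w_j(\lambda)<1$. By \eqref{eq:height}, the configurations $x^n=\hat x(1/\alpha_n)$ satisfy the assumptions of Proposition \ref{prop:bary}. For large $n$, $x_n^*$ is therefore a convex combination, with positive coefficients, of the points $x_i^n$, which affinely span $\R^d$. So $x_n^*$ is interior to $\Omega(x^n)$, and (i) gives $\tilde\alpha(x_n^*)\le\alpha_n$.

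(iii) The sum $\sum_jm_j^0w_j(\lambda)$ is the integral $G(\lambda)$ with $\Psi(s)$ replaced by $s$. The mass $m^0\{w>r\}$ is at most $m_J^0$ for $r\ge0$, and equals $m_J^0$ for small $r$. By \eqref{eq:Psi}, $\Psi(s)=s$ for $s\le1/2$ and $\Psi(s)>s$ for $s>1/2$. So the two integrals agree for all $\lambda$ if $m_J^0\le1/2$. Otherwise $G(\lambda)$ is strictly larger for all $\lambda$, and in particular at a minimizer of $G$.
\end{proof}

\begin{remark}
In the simulations of \cite{PP20}, strategies with varying mass approach the target faster. Part (iii) compares the two settings by the control bound that they need. The gap can be large: the condition $\alpha>\delta/\eta$ does not involve the weights, whereas the factor $\ln(1/m_*)$ in \eqref{eq:suff} cannot be removed (see Section \ref{Sec:ex}).
\end{remark}

\section{Mean-field limit}

The function \eqref{eq:g} does not depend on $N$, which allows us to pass to the limit in Theorem \ref{th:main}. Let $\mu_0$ be a probability measure with compact support $\Sigma$. In this section, $\Omega_0$ is the convex hull of $\Sigma$ and $D$ is its diameter. The controlled equation proposed in \cite{PP20} is
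\begin{equation}\label{eq:mf}
\partial_t\mu+\nabla\cdot(V[\mu]\mu)=u\mu,\qquad V[\mu](x)=\int\phi(y-x)\,d\mu(y),\qquad\mu(0)=\mu_0 .
\end{equation}
We take Borel controls with $|u(t,x)|\le\alpha$ and $\int u(t,\cdot)\,d\mu_t=0$. Solutions are understood along characteristics. This means that $\mu_t$ is the image of $\rho_t\mu_0$ under $X_t$, where, for $y\in\Sigma$,
\begin{equation}\label{eq:char}
\begin{cases}
\displaystyle\partial_tX_t(y)=\int\phi\big(X_t(y')-X_t(y)\big)\rho_t(y')\,d\mu_0(y'),& X_0(y)=y,\\[1ex]
\partial_t\rho_t(y)=u(t,X_t(y))\,\rho_t(y),&\rho_0(y)=1 .
\end{cases}
\end{equation}
The map $X_t$ is injective, being the flow of a locally Lipschitz field. Choosing $u$ thus amounts to choosing a path $\rho$ with
\begin{equation}\label{eq:rho}
\rho_0=1,\qquad|\partial_t\rho|\le\alpha\rho,\qquad\int\rho_t\,d\mu_0=1 .
\end{equation}
We write $\bx(t)=\int x\,d\mu_t(x)$, and denote by $\Reach^\alpha_T(\mu_0)$ the set of possible values of $\bx(T)$. With $g=g^{\alpha,b}_T$ and any $r_0\le\min_\Sigma\langle\xi,\cdot\rangle$, we extend \eqref{eq:H} by setting
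$$
H(\xi)=r_0+\int_{r_0}^\infty g\big(\mu_0\{y:\langle\xi,y\rangle>r\}\big)\,dr,\qquad
K^{\alpha,b}_T(\mu_0)=\{z\;|\;\langle\xi,z\rangle\le H(\xi)\text{ for all }\xi\}.
$$

\begin{theorem}\label{th:mf}
Let $\mu_0$ be a compactly supported probability measure. For each control as above, $\mu_t$ converges to a Dirac mass at a point $\bx(\infty)$. For all $\alpha>0$ and $T\in(0,\infty]$,
$$
K^{\alpha,a_+}_T(\mu_0)\subseteq\Reach^\alpha_T(\mu_0)\subseteq K^{\alpha,a_-}_T(\mu_0).
$$
Moreover, each $x^*\in\Oopen_0$ belongs to $\Reach^\alpha_T(\mu_0)$ for $\alpha$ large enough.
\end{theorem}

\begin{proof}
We replace $a(s)$ by $a(D+1)$ for $s\ge D+1$, so that $\phi$ has a global Lipschitz constant $L$. For each path \eqref{eq:rho}, the first equation of \eqref{eq:char} then has a unique global solution in $C(\Sigma,\R^d)$. We will see that $X_t(\Sigma)\subseteq\Omega_0$, so the replacement has no effect.

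\emph{Approximation.} Given $\eps>0$, choose disjoint Borel sets $C_1,\dots,C_N\subseteq\Sigma$, of positive measure and of diameter at most $\eps$, whose union has full measure. This union is dense in $\Sigma$. Pick $x_i^0\in C_i$, and let $m_i^0=\mu_0(C_i)$ and $\mu_0^\eps=\sum_im_i^0\delta_{x_i^0}$.

If $\rho$ satisfies \eqref{eq:rho}, then the weights $m_i(t)=\int_{C_i}\rho_t\,d\mu_0$ are generated by a control in $\Uinf\cap\UM$. Conversely, all such weights arise in this way, from $\rho_t=m_i(t)/m_i^0$ on $C_i$. Let $x$ be the corresponding solution of \eqref{eq:syst}. The error $e(t)=\max_i\sup_{y\in C_i}\|X_t(y)-x_i(t)\|$ satisfies $e(t)\le\eps+2L\int_0^te$, so $e(t)\le\eps\exp(2Lt)$. In particular,
\begin{equation}\label{eq:dR}
d_H\big(\Reach^\alpha_T(\mu_0),\Reach^\alpha_T(\mu_0^\eps)\big)\le\eps\exp(2LT)\qquad\text{for } T<\infty .
\end{equation}
Letting $\eps\to0$, we also see that the convex hulls of the sets $X_t(\Sigma)$ are nonincreasing and have diameter at most $\omega(t)$. This gives the convergence to a Dirac mass, with
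\begin{equation}\label{eq:tail}
\|\bx(t)-\bx(\infty)\|\le\omega(t).
\end{equation}
Passing from $\mu_0$ to $\mu_0^\eps$ moves mass by at most $\eps$. Since $g$ is nondecreasing, it changes $H(\xi)$ by at most $\eps\|\xi\|$. So $H$ is a limit of support functions. It is therefore the support function of $K^{\alpha,b}_T(\mu_0)$, and
\begin{equation}\label{eq:dK}
d_H\big(K^{\alpha,b}_T(\mu_0),K^{\alpha,b}_T(\mu_0^\eps)\big)\le\eps\qquad\text{for } T\le\infty .
\end{equation}
By \eqref{eq:dR}, \eqref{eq:tail} and Proposition \ref{prop:compact}, $\Reach^\alpha_T(\mu_0^\eps)\to\Reach^\alpha_T(\mu_0)$ for every $T\le\infty$. With \eqref{eq:dK} and Theorem \ref{th:main}, this proves the two inclusions for the closure of $\Reach^\alpha_T(\mu_0)$.

\emph{Closedness.} Let $\rho^n$ be paths satisfying \eqref{eq:rho}. Since $|\partial_t\rho^n|\le\alpha e^{\alpha t}$, a subsequence of $\partial_t\rho^n$ converges weakly-$*$ in $L^\infty(dt\otimes\mu_0)$ on every bounded time interval. Integrating in time, we get $\rho_t^n\to\rho_t$ weakly-$*$ for each $t$. The constraints \eqref{eq:rho} are linear equalities and inequalities, so $\rho$ satisfies them. Let $X^n$ and $X$ be the associated solutions. Then
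$$
\|X_t^n-X_t\|_\infty\le\int_0^t\big(2L\|X_s^n-X_s\|_\infty+R_n(s)\big)\,ds,
$$
where
$$
R_n(s)=\sup_{y\in\Sigma}\Big\|\int\phi\big(X_s(y')-X_s(y)\big)(\rho_s^n-\rho_s)(y')\,d\mu_0(y')\Big\|\le2\delta .
$$
The functions $\phi(X_s(\cdot)-X_s(y))$, $y\in\Sigma$, form a compact subset of $C(\Sigma,\R^d)$, so $R_n(s)\to0$ for each $s$. By dominated convergence and Gronwall's lemma, $X_t^n\to X_t$ uniformly. Hence $\bx^n(t)=\int X_t^n\rho_t^n\,d\mu_0\to\bx(t)$ for finite $t$, and for $t=\infty$ by \eqref{eq:tail}. So $\Reach^\alpha_T(\mu_0)$ is closed.

\emph{Interior targets.} Let $B(x^*,\eta)\subseteq\Omega_0$. By compactness, $s_*:=\inf_{y\in\Sigma}\mu_0(B(y,\eta/2))>0$. For $\|\xi\|=1$ and $g=g^{\alpha,a_+}_T$, the argument of Corollary \ref{cor:exact} gives
$$
H(\xi)\ge\max_\Sigma\langle\xi,\cdot\rangle-\frac\eta2-(1-g(s_*))D .
$$
By \eqref{eq:gest}, this is at least $\langle\xi,x^*\rangle$ once $\alpha\ge(a_++1/T)(2D/\eta)\ln(1/s_*)$.
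\end{proof}

\section{Examples}\label{Sec:ex}

The three examples below can be checked by hand.

\paragraph{An explicit reachable set.}
Let $a\equiv b>0$ and $\kappa=b/\alpha\ne1$. Evaluating \eqref{eq:g} gives
$$
g^{\alpha,b}_\infty(s)=\frac{(2s)^\kappa}{1-\kappa^2}-\frac{\kappa s}{1-\kappa}\quad\text{for } s\le\frac12,\qquad
g^{\alpha,b}_\infty(s)=1-\frac{\kappa(1-s)}{1+\kappa}\quad\text{for } s\ge\frac12 .
$$
Place four agents of equal weight at $(\pm1,\pm1)$, and take $b=1$ and $\alpha=1/2$. The increments of $g$ over the four quarters of $[0,1]$ are $\frac5{12},\frac3{12},\frac2{12},\frac2{12}$. By Theorem \ref{th:main} and Proposition \ref{prop:poly}, the achievable consensus points form exactly the octagon with vertices $(\pm\frac13,\pm\frac16)$ and $(\pm\frac16,\pm\frac13)$.

\paragraph{Sharpness of the bound \eqref{eq:suff}.}
Let $d=1$ and $a\equiv b>0$. Give all $N\ge2$ agents the weight $1/N$, and place one of them at $0$ and the others at $D$. Theorem \ref{th:facet} gives
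$$
\lim_{\eta\to0^+}\eta\,\alpha_T(\eta)=bD\,\Psi\Big(1-\frac1N\Big)=bD\Big(\ln\frac N2+\frac1N\Big).
$$
For $T=\infty$, condition \eqref{eq:suff} reads $\eta\alpha\ge bD\ln N$. Letting $N\to\infty$, we see that the right-hand side of \eqref{eq:suff} cannot be multiplied by any universal constant smaller than $1$.

With two agents of weights $m_*$ and $1-m_*$ at $0$ and $D$, the limit is $bD\Psi(1-m_*)$, which is unbounded as $m_*\to0$. A sufficient bound must therefore depend on the weights. In the proof of \cite[Theorem 2.1]{PP20}, this dependence lies in the control component $\alpha m_{i_+}/m_{i_-}$, which may exceed $\alpha$.

\paragraph{A nonconvex reachable set.}
Suppose that $a(1)\ne a(\sqrt2)$, as for the function $a(s)=e^{-s^2}$ used in the simulations of \cite{PP20}. Place agents of weight $1/6$ at $(0,0)$ and $(1,0)$, and agents of weight $1/3$ at $(0,1)$ and $(1,1)$. For $z_\theta=(\theta,0)$ with $0<\theta<1$, the only element of $\Lambda(z_\theta)$ is $(1-\theta,\theta)$. The two nonzero values of $w$ are
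$$
(1-\theta)a(1)+\theta a(\sqrt2)\qquad\text{and}\qquad(1-\theta)a(\sqrt2)+\theta a(1).
$$
Since $\Psi(\frac13)=\frac13$ and $\Psi(\frac23)=\frac13+\ln\frac32$, formula \eqref{eq:c} gives
$$
c(z_\theta)=\Big(\ln\frac32+\frac13\Big)\frac{a(1)+a(\sqrt2)}2-\Big(\ln\frac32-\frac13\Big)\frac{|a(1)-a(\sqrt2)|}2\,|1-2\theta| .
$$
As $\ln\frac32>\frac13$, we can choose $\gamma$ with $c(z_{1/4})=c(z_{3/4})<\gamma<c(z_{1/2})$. Fix $T\in(0,\infty]$. By Theorem \ref{th:facet}, for all large $\alpha$ the set $\Reach^\alpha_T$ contains $(\frac14,\frac\gamma\alpha)$ and $(\frac34,\frac\gamma\alpha)$ but not their midpoint. For nonconstant $a$, the reachable set is thus not in general described by a support function.

\section*{Conclusion}

For positive interaction functions and mass-conserving controls with $|u_i|\le\alpha$, we enclosed the reachable set between two explicit convex sets, both for finitely many agents and for compactly supported mean-field data. This gives exact controllability to every interior target in any prescribed time, provided that $\alpha$ exceeds an explicit bound.

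The question raised in \cite{PP20} is answered completely, under these constraints, when $a$ is constant, and for finitely many agents on the line when $sa(s)$ is nondecreasing. In the other cases our answer is partial. The least bound for consensus at a target is known up to the factor $a_+/a_-$, and to leading order near the relative interior of a facet. We have not determined its behavior near faces of lower dimension, the exact reachable set when the total mass varies, or sharp bounds under the sparsity constraint $\sum_i|u_i|\le A$.

\end{document}
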